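# Synthetic Survival Control under Informative Censoring: Generic Identification from Low-Rank Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic Survival Control (Han and Shah, 2025) estimates a treated unit's counterfactual survival curve from the Kaplan–Meier curves of donor units. It requires non-informative censoring, which a single censored sample can neither confirm nor refute. We show that the low-rank structure used to remove confounding can also remove this requirement, without observed covariates. We assume that the survival curves follow an exact, smooth $r$-factor model on a known scale, and that a smooth copula joins the event and censoring times. Our positive results hold for generic smooth censoring hazards, that is, after almost every polynomial perturbation.

First, let each unit have its own parameter in a known ordered family of Archimedean copulas. With loadings in general position, $r+2$ donors identify the counterfactual and give error $O_p(K^{-1/2})$ from $K$ patients per unit and period, while $r+1$ donors do not identify it. Our main result lets the copula be nonparametric and unknown, provided the units share it. If the factors do not all vanish together, the loadings vary freely, and the latent types fill a region of dimension at least two containing the target, the counterfactual is again identified. Given bounds on the smoothness of the copula, $N_0$ donors estimate it at rate $(\log N_0/K)^{1/2-\eta}+N_0^{-\nu}$ for all $\eta,\nu>0$. Counterexamples show that neither genericity nor the second dimension can be dropped.

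## 1 Introduction

Patients often leave a study for reasons connected to their prognosis. Those who deteriorate may move to palliative care, and those who recover may stop attending. The Kaplan–Meier curve then converges to the wrong limit. The same difficulty arises with unemployment spells, equipment failures and customer retention. More data from the same population do not help, because every dependent censoring mechanism has an independent one with the same observable law (Tsiatis, 1975).

Han and Shah (2025) recently brought synthetic controls to survival analysis. In their application, countries treat T-cell lymphoma with chemotherapy, and one country adopts a new second-line therapy. They reconstruct its survival curve under chemotherapy by weighting the other countries. A low-rank model for the curves justifies the weights under unobserved confounding. Censoring is loss to follow-up and is assumed non-informative. They list this as their first limitation and suggest inverse probability weighting as a remedy. Such weighting needs the probability that an event is recorded, which is unidentified in one sample when dropout depends on unmeasured health.

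A panel contains more information than its separate samples. Each hypothesis about the dependence turns the observed data into a collection of survival curves. The correct hypothesis produces a low-rank collection. A wrong one distorts each curve according to that unit's censoring, and so may raise the rank. This suggests the question we study: *can low rank alone select the right correction for informative censoring, when the factors, the loadings, the censoring distributions and the dependence are all unknown?*

### 1.1 Contributions

We answer this question in two settings. Both assume an exact smooth factor model on a known scale, smooth copulas, and generic censoring hazards (Section 3.2).

In the first, every unit has its own copula from a known ordered one-parameter family, such as Clayton or Frank. For loadings in general position, $r+2$ donors suffice and $r+1$ do not (Theorem 1). The estimator converges at rate $K^{-1/2}$ (Theorem 2).

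The second setting contains our main result. The units share a copula with no parametric or Archimedean form. Their latent types fill a cube of dimension $d$ that contains the target, the loadings are coordinates of the type, and the factors do not all vanish together. For $d\ge2$ the counterfactual is identified (Theorem 3). No exclusion restriction is needed, since the same latent variables may drive survival and censoring. The key step is a nearly Lipschitz stability bound: a correction that makes the curves almost low-rank makes them almost correct (Proposition 1). Given smoothness bounds, this yields a nearly parametric rate (Theorem 4). We also give an explicit condition on censoring that can replace genericity.

Proposition 2 shows that the threshold $d=2$ is sharp, that exceptional censoring hazards exist, and that the exponent $1/2$ cannot be improved.

### 1.2 Organization

Section 2 discusses earlier work. Section 3 gives the model, the estimator and the guarantees. Section 4 gives the impossibility results, and Section 5 concludes. Proofs are in the appendices.

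## 2 Related Works

**Synthetic Control for Survival Outcomes.** Synthetic controls were formalized by Abadie et al. (2010). Agarwal et al. (2024) learn the weights by principal component regression (PCR), which we also use. Curth et al. (2024) describe biases that arise when the method is applied to event times. Our framework is that of Han and Shah (2025). Their error bound assumes non-informative censoring and is at best of order $K^{-1/4}$. It does not need smoothness, so our assumptions and theirs are not nested.

**Dependent Censoring with a Known or Parametric Copula.** A known copula determines the survival curve (Zheng and Klein, 1995; Rivest and Wells, 2001). Our Lemma 1 restates this fact. Czado and Van Keilegom (2023) identify a parametric copula from parametric margins. Deresa and Van Keilegom (2024) allow a Cox model for the event time. Lo and Wilke (2022) model only the event margin and use that model to determine the copula parameter. Our first setting adapts their idea, with a latent factor model as the margin and a separate parameter for each unit. Crommen et al. (2025) survey the area.

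**Nonparametric Identification of Competing Risks.** Heckman and Honoré (1989) allow general dependence, using proportional hazards for both risks and observed regressors with large support. Abbring and van den Berg (2003) weaken the support condition for frailty models. Like these authors, we fix a scale at time zero. Hiabu et al. (2023) and Shih et al. (2026) use exclusion restrictions. Tedesco (2026) identifies a nonparametric Archimedean copula from one excluded covariate. All of these results use observed covariates. Theorem 3 uses none, and needs no exclusion restriction, large support or Archimedean form.

**Tools.** Our notion of genericity is a form of prevalence (Hunt et al., 1992). The comparison of numbers of Taylor coefficients in Appendix C goes back to Hilbert's discussion of his thirteenth problem. The quantity it controls is the cross-ratio of Oakes (1989).

## 3 Causal Framework: Panel Survival Analysis with Informative Censoring

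### 3.1 Setup

There are two periods $p\in\{0,1\}$. Each of $N_0$ donors receives the control treatment in both. The target unit $\star$ receives it only in period 0. A *control cell* is a pair $(p,n)$ in which unit $n$ receives control. Follow-up is restricted to $I=[0,\tilde\tau]$. Smooth means $C^\infty$ up to the boundary, and a dot denotes $\partial_t$.

**Data Generating Process.** Under control, a patient in cell $(p,n)$ has an event time $\tau$ and a censoring time $C$, with survival functions $S_{p,n}$ and $G_{p,n}$. We observe $T=\min(\tau,C)$ and $\Delta=\mathbb 1\{\tau\le C\}$. Their law on $I$ is described by
$$\pi(t)=\Pr(T>t),\qquad Q(t)=\Pr(T\le t,\Delta=1),\qquad q=\dot Q .$$

**Assumption 1 (SUTVA and Sampling).** Units do not interfere, and control cells reveal control outcomes. Given the units' latent characteristics, each control cell contains at least $K$ i.i.d. patients.

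Call a copula *regular* if it is smooth on $(0,1]^2$ with positive first partial derivatives there. Examples are independence, the Frank copulas, the Clayton copulas with positive parameter, and the copulas of bivariate frailty models whose positive frailties have all moments.

**Assumption 2 (Informative Censoring).** In each control cell, for a regular copula $\mathsf C_{p,n}$,
$$\Pr(\tau>t,\ C>t')=\mathsf C_{p,n}\big(S_{p,n}(t),G_{p,n}(t')\big).$$
The event hazard and the censoring hazard $\gamma_{p,n}$ are smooth and positive on $I$.

Fix a known smooth link $g$ on $(0,1]$ with $g(1)=0$, $g'<0$ and $g'(1)=-1$.

**Assumption 3 (Survival Factor Model).** For both periods and all units, including the target,
$$X_{p,n}(t):=g\big(S_{p,n}(t)\big)=\mu_p(t)+\langle u_p(t),v_n\rangle,\qquad v_n\in\mathbb R^r,\quad r\ge1 .$$
The functions $\mu_p,u_p$ are smooth, and the $r$ components of each $u_p$ are linearly independent.

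None of $\mu_p,u_p,v_n$ is known. The link $g(s)=1-s$ gives the model of Han and Shah with its intercept written separately. The link $g(s)=-\log s$ covers the Cox and Aalen models with latent covariates exactly.

### 3.2 Causal Estimand

The estimand is $\theta=S_{1,\star}$, the target's post-period survival curve under control. For estimation we suppose that we know some $\underline\pi>0$ smaller than $\theta(\tilde\tau)$ and than $\pi(\tilde\tau)$ in every control cell.

**Corrections.** The *correction* $\psi$ of a regular copula $\mathsf C$ is defined by
$$\psi\big(g(s),\mathsf C(s,w)\big)=\log\frac{-g'(s)}{\partial_1\mathsf C(s,w)} .$$
The denominator is the probability that an event is recorded. Note that $\psi(0,1)=0$. We use $\psi$ only on the compact set $\{(g(s),\pi):\underline\pi\le\pi\le s\le1\}$, and extend it to a smooth compactly supported function on $\mathbb R^2$. For any bounded Lipschitz $\bar\psi$, let $X^{\bar\psi}$ solve
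$$\dot X^{\bar\psi}=\exp\{\bar\psi(X^{\bar\psi},\pi)\}\,q,\qquad X^{\bar\psi}(0)=0. \tag{1}$$

**Lemma 1.** Fix a cell satisfying Assumption 2 and any regular copula $\bar{\mathsf C}$, with correction $\bar\psi$. Exactly one pair of continuous survival curves $(\bar S,\bar G)$ on $I$ reproduces $(\pi,Q)$ under $\bar{\mathsf C}$. These curves have smooth positive hazards, and $g(\bar S)=X^{\bar\psi}$.

See proof in Appendix A. Thus no single cell rules out any regular copula.

**Identification.** A *rival* is another model that satisfies Assumptions 2 and 3 with the same link and at most $r$ factors, and gives the same $(\pi,Q)$ in every control cell. Its copulas must obey the restriction of the case under study. We say that $\theta$ is *identified* if every rival has the same $\theta$.

If the donor loadings affinely span $\mathbb R^r$, it is enough to identify the curves of the control cells. Indeed, there are then weights summing to one with $X_{0,\star}=\sum_nw_nX_{0,n}$. In any model satisfying Assumption 3 this identity forces $v_\star=\sum_nw_nv_n$, and so
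$$g(\theta)=\sum_nw_nX_{1,n}. \tag{2}$$

**Genericity.** Fix the copulas and the survival curves. A statement holds for *generic censoring hazards* if there is an integer $k$ with the following property. Start from any smooth hazards and add to each its own polynomial of degree at most $k$. Then the statement holds for Lebesgue-almost every choice of polynomials that leaves the hazards positive. Genericity is required of the true model only, never of a rival.

### 3.3 Case 1: Few Donors, Unit-Specific Copulas

Let $\{\mathsf C_a:a\in\Theta\}$ be a known family of regular Archimedean copulas, where $\Theta$ is a compact interval of positive length. Let their generators $\varphi_a(y)$ be smooth on $\Theta\times(0,1]$ with $\varphi_a'<0$, and put $\kappa_a=-\varphi_a''/\varphi_a'$. Call the family *ordered* if $\partial_a\kappa_a>0$. The Clayton and Frank families are ordered, with $\kappa_a(y)=(1+a)/y$ and $a/(1-e^{-ay})$. The corrections are
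$$\psi_a(g(s),\pi)=\log(-g'(s))+\int_\pi^s\kappa_a(y)\,dy, \tag{3}$$
and we extend them to $\mathbb R^2$ smoothly in $a$.

**Assumption 4 (Unit-Specific Dependence).** The number $N_0$ is fixed. Each control cell has copula $\mathsf C_{\alpha_{p,n}}$ in a known ordered family, with $\alpha_{p,n}$ unknown. Any $r+1$ of the loadings, including $v_\star$, are affinely independent.

Rivals may use any parameters in the same family.

#### 3.3.1 Identification

**Theorem 1.** Suppose Assumptions 1–4 hold.

(a) If $N_0\ge r+2$, then for generic censoring hazards, $\theta$ and all the parameters $\alpha_{p,n}$ are identified.

(b) If $N_0=r+1$, then $\theta$ is not identified, whatever the censoring hazards.

See proof in Appendix B.

#### 3.3.2 Estimation

Let $\hat\pi$ and $\hat Q$ be the empirical versions of $\pi$ and $Q$ in a cell. Distances from a curve to a subspace are taken in $L^2(I)$.

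**Estimation Procedure.**

(1) *Corrected curves.* For a candidate correction $\bar\psi$, compute the finite recursion
$$\hat X^{\bar\psi}(t)=\int_{(0,t]}\exp\big\{\bar\psi\big(\hat X^{\bar\psi}(s-),\hat\pi(s-)\big)\big\}\,d\hat Q(s).$$

(2) *Choice of corrections.* In each period, minimize
$$\max_n\ \operatorname{dist}\big(\hat X^{\bar\psi_n}_{p,n},\mathcal A\big)$$
to within $K^{-1/2}$. The maximum is over that period's control cells. The minimum is over $\bar\psi_n\in\{\psi_a:a\in\Theta\}$ and affine subspaces $\mathcal A\subset L^2(I)$ of dimension at most $r$. Call the selected curves $\hat X_{p,n}$.

(3) *Donor weights.* Let $\hat X^{\rm av}$ be the average of the donors' pre-period curves. Define $\hat{\mathsf M}:\mathbb R^{N_0}\to L^2(I)$ by $\hat{\mathsf M}a=\sum_na_n(\hat X_{0,n}-\hat X^{\rm av})$. Let $\hat{\mathsf M}_r^+$ be the pseudoinverse of its rank-$r$ truncation, and set
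$$\hat w=N_0^{-1}\mathbf 1+\hat{\mathsf M}_r^+(\hat X_{0,\star}-\hat X^{\rm av}).$$

(4) *Counterfactual.* Clip $\sum_n\hat w_n\hat X_{1,n}$ to $[0,g(\underline\pi)]$ and apply $g^{-1}$. The result is $\hat\theta$.

#### 3.3.3 Consistency Result

**Theorem 2.** Under Assumptions 1–4 with $N_0\ge r+2$, and for generic censoring hazards,
$$\sup_{t\in I}|\hat\theta(t)-\theta(t)|=O_p(K^{-1/2}).$$

See proof in Appendix D.

### 3.4 Case 2: Many Donors, Unknown Copula

We now drop the parametric family. In exchange, the units share a copula within each period, and the donor pool grows.

**Assumption 5 (Shared Dependence and Latent Types).**

(a) In period $p$ all control cells have the same unknown regular copula $\mathsf C_p$.

(b) Each unit has an unobserved type $z\in\mathcal Z=[0,1]^d$, where $d\ge r$. Its loading is $(z_1,\dots,z_r)$. Its censoring hazard is $\gamma_p(t,z)$, a smooth positive function on $I\times\mathcal Z$.

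(c) Donor types are i.i.d. with a density bounded below on $\mathcal Z$. The target's type is any point of $\mathcal Z$.

(d) The vector $u_p(t)$ is nonzero for $t>0$, and $\dot u_p(0)\ne0$.

The cube is a normalization, and the curves may differ by arbitrarily little across it. When $d=r$, every latent variable that affects censoring also affects survival. The perturbations in the definition of genericity are now polynomials in $(t,z)$.

For identification, the population contains a donor of every type. A rival must use one regular copula per period. Its loadings and censoring curves may vary across units in any way.

#### 3.4.1 Identification

Genericity can be replaced by an explicit condition. Write $Y_p(t,z)=\int_0^t\gamma_p(s,z)\,ds$.

**Condition (E).** We have $d\ge2r$. For each $p$ and $z$, and each nonzero direction $e$ in the coordinates $z_{r+1},\dots,z_{2r}$, the function $t\mapsto\partial_eY_p(t,z)$ has no zero of infinite order in $I$.

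For example, (E) holds when $\gamma_p=\gamma^\circ_p(t,z_1,\dots,z_r)\exp(\sum_{i=1}^rz_{r+i}t^{i-1})$ with any smooth positive $\gamma_p^\circ$. For a Cox model, where $r=1$, this asks only that units also differ in an overall dropout multiplier.

**Theorem 3 (Identification under an Unknown Copula).** Suppose Assumptions 1–3 and 5 hold with $d\ge2$. For generic censoring hazards, and for all hazards satisfying (E), every rival has the true survival curve in every control cell. In particular, $\theta$ is identified.

See proof in Appendix C. The theorem holds for every regular copula and every admissible set of factors. It also identifies $r$ as the smallest number of factors compatible with the data.

The proof has three steps. Where a rival's cross-ratio is wrong, the censoring curves can be solved for in terms of the rival's copula, factors and loadings. These are functions of two, one and $d$ variables, and for $d\ge2$ they cannot produce a generic function of $d+1$ variables. Next, equality of the cross-ratios makes the rival's curves locally a fixed transformation of the true ones. Finally, a nonlinear transformation would raise the rank.

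#### 3.4.2 Estimator

A *bounded class* is a set $\mathcal W$ of smooth functions on $\mathbb R^2$ that vanish at $(0,1)$ and satisfy $\sup_{\bar\psi\in\mathcal W}\|\bar\psi\|_{C^j}<\infty$ for each $j$. We use the procedure of Section 3.3.2 with one change: in step (2), all units in a period use the same $\bar\psi\in\mathcal W$. The estimator uses neither $d$ nor the types.

#### 3.4.3 Finite Sample Consistency

Fix a period. Let $X_z$ be the true curve of type $z$, and let $X_z^{\bar\psi}$ solve (1) for that type.

**Proposition 1 (Stability).** Suppose Assumptions 2, 3 and 5 hold with $d\ge2$. For generic censoring hazards, and for all hazards satisfying (E), the following holds. For every bounded class $\mathcal W$ and $\eta\in(0,1)$ there is a constant $C_\eta$ such that
$$\sup_{z\in\mathcal Z}\|X_z^{\bar\psi}-X_z\|_\infty\le C_\eta\Big(\sup_{z\in\mathcal Z}\operatorname{dist}(X_z^{\bar\psi},\mathcal A)\Big)^{1-\eta}$$
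for all $\bar\psi\in\mathcal W$ and all affine subspaces $\mathcal A\subset L^2(I)$ of dimension at most $r$.

**Theorem 4 (Nearly Parametric Rate).** Suppose Assumptions 1–3 and 5 hold with $d\ge2$, and the censoring hazards are generic or satisfy (E). Let $\mathcal W$ be a bounded class containing the true corrections. Then for every $\eta\in(0,1/2)$ and $\nu>0$, as $N_0\to\infty$ and $K/\log N_0\to\infty$,
$$\sup_{t\in I}|\hat\theta(t)-\theta(t)|=O_p\left(\Big(\frac{\log N_0}{K}\Big)^{1/2-\eta}+N_0^{-\nu}\right).$$

See proofs in Appendices C and D. If $N_0$ grows like any positive power of $K$, however small, the error is $O_p(K^{-1/2+\eta})$ for every $\eta>0$.

## 4 Limits of Identification and Estimation

**Proposition 2.** Consider models satisfying Assumptions 1–3 and 5.

(a) *One latent dimension is not enough.* For $d=r=1$, there are a factor model, a copula and a nonempty $C^1$-open set of censoring hazards for which $\theta$ is not identified.

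(b) *Exceptional hazards exist in every dimension.* Let $g(s)=1-s$. Suppose post-period censoring is independent, with the same curve $G$ for all types. If $G$ and all post-period survival curves are at least $2/3$ on $I$, then $\theta$ is not identified.

(c) *The exponent is optimal.* Suppose the cells are sampled independently and the target has exactly $K$ pre-period patients. Even if everything but the target's type is known, there is $c>0$ such that every estimator has sup-norm error at least $cK^{-1/2}$, with probability at least $c$, for some target type.

See proof in Appendix E. Part (b) shows the role of heterogeneity: identical censoring can distort all the curves by one linear map, which leaves their rank unchanged.

## 5 Conclusion

Under smoothness and generic censoring, the factor structure behind synthetic survival control can also determine the correction for informative censoring. A fixed donor pool suffices for unit-specific copulas in a known ordered family. A growing pool with two or more latent dimensions suffices for a shared nonparametric copula, at an arbitrarily small cost in the exponent of the rate.

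Several limitations remain. The link must be known and the factor model exact. Regularity excludes the Gaussian and Gumbel copulas, which are not smooth at $(1,1)$. The constants depend on the model and are not uniform near exceptional hazards. In Case 2 we identify survival curves, and make no such claim for the whole copula or the censoring curves. Step (2) is a nonconvex problem, and we have not studied its computation or empirical performance. Confidence bands are also left open.

## Appendix A: Proof of Lemma 1 and a Helper Lemma

In the appendices, $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Lemma 1.** Continuous curves $(\bar S,\bar G)$ reproduce the data exactly when
$$\pi=\bar{\mathsf C}(\bar S,\bar G),\qquad dQ=-\partial_1\bar{\mathsf C}(\bar S,\bar G)\,d\bar S. \tag{4}$$
If (4) holds, then $\bar S,\bar G\ge\pi$, the curve $\bar S$ is $C^1$, and $g(\bar S)$ solves (1). This determines $\bar S$, and the first equation then determines $\bar G$.

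Conversely, define $\bar S$ by $g(\bar S)=X^{\bar\psi}$. The true model gives $\dot\pi+q=\partial_2\mathsf C(S,G)\dot G<0$. At any time when $\bar S=\pi$, we have $\dot{\bar S}=-q>\dot\pi$, because $\partial_1\bar{\mathsf C}(s,1)=1$. Hence $\bar S$ is defined on all of $I$, and $\pi<\bar S<1$ for $t>0$. The first equation of (4) now defines a smooth $\bar G$, and the second holds by (1). Differentiating the first gives $\partial_2\bar{\mathsf C}\,\dot{\bar G}=\dot\pi+q<0$. So both hazards are smooth and positive. ∎

Let $J$ be the algebra of polynomials in $d+1$ variables truncated above degree $k$, where $d=0$ is allowed. Write $j_\omega F\in J$ for the Taylor polynomial of $F$ at $\omega=(t_0,z_0)$.

**Lemma 2.** Let $Y=\int_0^t(\gamma^\circ+P)$, where $\gamma^\circ$ is smooth and $\deg P\le k$. If $t_0>0$, the map $P\mapsto j_\omega Y$ is an affine bijection onto $J$ with determinant $c\,t_0^{\dim J}$.

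*Proof.* Write $\int_0^tP=t\tilde P$. The map $P\mapsto\tilde P$ is diagonal and invertible on monomials. Re-expansion at $\omega$ has determinant one. Multiplication by $t$ in $J$ is triangular with diagonal entries $t_0$. ∎

## Appendix B: Proof of Theorem 1

**Part (a).** Fix a period and any $r+2$ of its control cells. There are finitely many such choices. Write
$$X_n^a=X_n^{\psi_a},\qquad D_n=\partial_aX_n^a\big|_{a=\alpha_n},\qquad Y_n=-\log G_n .$$
We first show that, generically, the following hold for each $n$.

(i) If $a\ne\alpha_n$, then $X_n^a$ is not a linear combination of $\{X_m^{a_m}:m\ne n\}$, for any $a_m\in\Theta$.

(ii) $D_n$ is not in the span of $X_1,\dots,X_{r+2}$ and $\{D_m:m\neq n\}$.

Take $k=2r+3$, and fix the perturbations $P_m$ for $m\ne n$. If (i) fails, the linear combination $W$ satisfies, by (1),
$$\log\dot W-\log\dot X_n=\psi_a(W,\pi_n)-\psi_{\alpha_n}(X_n,\pi_n).$$
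If (ii) fails, differentiating (1) in $a$ shows that the combination $W$ satisfies
$$\dot W/\dot X_n=W\,\partial_x\psi_{\alpha_n}(X_n,\pi_n)+\partial_a\psi_a(X_n,\pi_n)\big|_{a=\alpha_n}.$$
By (3), the derivatives of the two right sides in $\pi_n$ are $\kappa_{\alpha_n}-\kappa_a$ and $-\partial_a\kappa_a|_{a=\alpha_n}$. Both are nonzero.

Substitute $\pi_n=\mathsf C_{\alpha_n}(S_n,e^{-Y_n})$. Each equation takes the form $E(t,Y_n(t),\lambda)=0$. Here $\lambda$ lists the coefficients and copula parameters, $2r+3$ numbers in either case. The function $E(t,y,\lambda)$ is smooth, does not depend on $P_n$, and has $\partial_yE\ne0$.

By the implicit function theorem, the zero set of $E$ is covered by countably many open sets in each of which it is a smooth graph $y=\Gamma_i(t,\lambda)$. Fix $t_0\in(0,\tilde\tau)$. Then $j_{t_0}Y_n\in\mathbb R^{2r+4}$ lies in a countable union of smooth images of subsets of $\mathbb R^{2r+3}$, which is a null set. By Lemma 2, $P_n$ lies in a null set. The set of tuples $(P_m)$ for which (i) or (ii) fails is $\sigma$-compact, hence measurable, so it is null by Fubini's theorem.

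Now assume (i) and (ii). Define $F(w,a)=\sum_nw_nX_n^{a_n}\in L^2(I)$ on the compact set where $|w|=1$, $\sum_nw_n=0$ and $a\in\Theta^{r+2}$. By general position, the loadings have exactly one such affine relation $w^\circ$ up to sign, and all its entries are nonzero.

If $F(w,a)=0$, then (i) gives $a_n=\alpha_n$ whenever $w_n\ne0$. Thus $\sum_nw_nX_n=0$, so $w=\pm w^\circ$ and $a=\alpha$.

The differential of $F$ at $(w^\circ,\alpha)$ sends a tangent vector $(w',a')$ to $\sum_nw_n'X_n+\sum_nw_n^\circ a_n'D_n$. If this vanishes, (ii) gives $a'=0$. Then $w'$ is an affine relation orthogonal to $w^\circ$, so $w'=0$. The differential is therefore injective at both zeros of $F$, and compactness gives $\|F(w,a)\|_2\ge c|a-\alpha|$ everywhere.

The projections of $r+2$ curves onto an affine space $\mathcal A$ of dimension at most $r$ satisfy some affine relation $w$. For this $w$ we have $\|F(w,a)\|_2\le\sqrt{r+2}\max_n\operatorname{dist}(X_n^{a_n},\mathcal A)$. Since $X_n^a$ is Lipschitz in $a$,
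$$\max_n\big(|a_n-\alpha_n|+\|X_n^{a_n}-X_n\|_\infty\big)\le C\max_n\operatorname{dist}(X_n^{a_n},\mathcal A). \tag{5}$$
Applying this to every set of $r+2$ cells extends (5) to all control cells of the period. For a rival, the right side is zero for some $\mathcal A$, by Lemma 1. Equation (2) finishes the proof.

**Part (b).** Write $v_\star=\sum_nw_nv_n$ with $\sum_nw_n=1$, and choose $n$ with $w_n\ne0$. Replace $\alpha=\alpha_{1,n}$ by a nearby $a\ne\alpha$. Then $X_{1,n}^a\ne X_{1,n}$. Otherwise (1) and (3) would give $\int_{\pi(t)}^{S(t)}(\kappa_a-\kappa_\alpha)=0$, although $\pi(t)<S(t)$ for $t>0$.

The $r+1$ donor loadings are affinely independent. So unique functions $\bar\mu_1,\bar u_1$ fit the new post-period curves, and they are close to $\mu_1,u_1$ in $C^1$. By Lemma 1 this model reproduces the data. The weights $w$ depend only on the pre-period, and $g(\theta)$ has changed by $w_n(X^a_{1,n}-X_{1,n})\ne0$. The new $\theta$ is a survival curve for $a$ near $\alpha$ provided $\theta$ has a positive hazard on $I$. We note this restriction explicitly: part (b) uses the positive-hazard requirement of Assumption 2 for $\theta$ as well as for the control cells. ∎

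## Appendix C: Proofs of Proposition 1 and Theorem 3

Fix a period and drop its subscript. Let $\Omega=I\times\mathcal Z$, and let $\psi$ be the true correction. Then $\pi=\Pi(X,Y)$, where $\Pi(x,y)=\mathsf C(g^{-1}(x),e^{-y})$ and $\Pi_y<0$.

A *candidate* is a triple $(\bar\psi,\mathcal A,\varepsilon)$ with $\bar\psi\in\mathcal W$, $\dim\mathcal A\le r$ and $\varepsilon>0$, such that $\bar X=X^{\bar\psi}$ satisfies $\sup_z\operatorname{dist}(\bar X_z,\mathcal A)\le\varepsilon$. We must show that $\|\bar X-X\|_\infty\le C_\eta\varepsilon^{1-\eta}$. Since $\bar X$ is uniformly bounded, we may assume that $\varepsilon$ is below a fixed small constant. Constants never depend on the candidate.

By (1),
$$\rho:=\dot{\bar X}/\dot X=\exp\{\bar\psi(\bar X,\pi)-\psi(X,\pi)\},\qquad\rho(0,z)=1. \tag{6}$$
Put $\chi=\bar\psi_\pi(\bar X,\pi)-\psi_\pi(X,\pi)$. Up to the factor $-\pi$, this is the difference of the cross-ratios. For any directional derivative $\partial$ on $\Omega$,
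$$\partial\log\rho=\bar\psi_x\,\partial\bar X-\psi_x\,\partial X+\chi\,\partial\pi. \tag{7}$$

### C.1 Helper Lemmas

We use the standard Sobolev interpolation inequality on a box. For each $j$ and $\eta\in(0,1)$ there are $m$ and $C$ with
$$\|F\|_{C^j}\le C\|F\|_{2}^{1-\eta}\|F\|_{C^m}^{\eta}. \tag{8}$$

Consider a family of functions indexed by candidates, and possibly by further parameters such as $z$. Call it *bounded* if it is bounded in every $C^j$. Call it *negligible* if it is bounded and $\|F\|_2\le C_\eta\varepsilon^{1-\eta}$ for every $\eta\in(0,1)$. By (8), a negligible family satisfies such a bound in every $C^j$. So negligibility is preserved by sums, by derivatives and by products with bounded families.

Differentiating (1) and applying Grönwall's inequality shows that $\bar X$ is bounded on $\Omega$. Hence $\rho$, $1/\rho$ and $\chi$ are bounded.

**Lemma 3 (Division).** Let $F$ and $U$ be bounded families on $I$, with $\max_{i\le i_0}|U^{(i)}(t)|\ge c$ for all $t$ and a fixed $i_0$. If $FU$ is negligible, so is $F$.

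*Proof.* Let $\delta=\|F\|_\infty$. By (8), $\|\dot F\|_\infty\le C\delta^{1-\eta}$. So $|F|\ge\delta/2$ on an interval of length $l=c'\delta^\eta$, for any sufficiently small constant $c'$. On that interval the degree-$i_0$ Taylor polynomial of $U$ has supremum at least $c\,l^{i_0}$, by rescaling and equivalence of norms. The remainder is at most $Cl^{i_0+1}$. Thus $\delta^{1+i_0\eta}\le C\|FU\|_\infty\le C\varepsilon^{1-\eta}$, and $\eta$ is arbitrary. ∎

**Lemma 4 (Consequences of Approximate Low Rank).** Let $L$ be the linear space parallel to $\mathcal A$.

(a) For all $j$ and $z$, $\operatorname{dist}(\partial_{z_j}\bar X_z,L)\le C_\eta\varepsilon^{1-\eta}$.

(b) There is $Z(t,z)=\sum_{i=1}^{r+1}a_i(t)b_i(z)$, with smooth $a_i,b_i$, such that $\bar X-Z$ is negligible.

*Proof.* (a) Take $x_0\in\mathcal A$ and a unit vector $\phi\perp L$. The function $z\mapsto\langle\bar X_z-x_0,\phi\rangle$ is at most $\varepsilon$ in absolute value and has bounded derivatives. Apply (8) and maximize over $\phi$.

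(b) Let $Z=\sum_i\sigma_i\tilde a_i\tilde b_i$ be the singular value expansion of the kernel $\bar X$, truncated after $r+1$ terms, with zero terms omitted. The span of $\mathcal A$ has dimension at most $r+1$, so $\|\bar X-Z\|_2\le\varepsilon$. From $\sigma_i\tilde a_i=\int\bar X(\cdot,z)\tilde b_i(z)\,dz$ we get $\|\tilde a_i\|_{C^m}\le C/\sigma_i$ for every $m$. Then (8) with $\eta=1/2$ gives $\|\tilde a_i\|_{C^j}\le C\sigma_i^{-1/2}$. The same holds for $\tilde b_i$, so $Z$ is a bounded family. ∎

**Lemma 5 (Polynomial Images Are Thin).** Let $R:\mathbb R^D\to\mathbb R^M$ be a polynomial map of degree at most $n_1$, with $D<M$. Let $V_0\subset\mathbb R^M$ be a cube. For $s\le1$,
$$\operatorname{Leb}\{h\in V_0:\operatorname{dist}(h,R(\mathbb R^D))<s\}\le Cs^{\vartheta}.$$
Here $\vartheta>0$ depends only on $D,M,n_1$, and $C$ depends only on these and $V_0$.

*Proof.* Choose $n$ with $\binom{n+M}{M}>\binom{nn_1+D}{D}$. By counting dimensions, some nonzero polynomial $\mathcal Q$ of degree at most $n$ satisfies $\mathcal Q\circ R=0$. Let $V$ be $V_0$ enlarged by one on every side, and normalize so that $\sup_V|\mathcal Q|=1$. By equivalence of norms, $\mathcal Q$ is $C$-Lipschitz on $V$. So $|\mathcal Q|\le Cs$ on the set $E$ in the statement.

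The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $V\subset\mathbb R^M$ and $E\subset V$ of positive measure,
$$\sup_V|\mathcal Q|\le\Big(\frac{4M\operatorname{Leb}V}{\operatorname{Leb}E}\Big)^n\sup_E|\mathcal Q|.$$
This gives the claim with $\vartheta=1/n$. ∎

### C.2 The Cross-Ratio under Generic Censoring

**Lemma 6.** If $d\ge2$, then for generic $\gamma$, the family $\chi$ is negligible for every bounded class $\mathcal W$.

*Proof.* **An equation for the censoring curves.** Take $Z$ from Lemma 4. For small $\varepsilon$ we have $\dot Z\ge c$. Define
$$H(\cdot,y)=\log\dot Z-\log\dot X-\bar\psi\big(Z,\Pi(X,y)\big)+\psi\big(X,\Pi(X,y)\big),$$
and put $\mathcal E=H(\cdot,Y)$ and $f=-H_y(\cdot,Y)$. With $\bar X$ in place of $Z$, these would equal $0$ and $\chi\,\Pi_y(X,Y)$, by (6). So $\mathcal E$ and $f-\chi\,\Pi_y(X,Y)$ are negligible. It suffices to prove that $f$ is negligible.

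Let $k=2\ell-1$, with $\ell$ chosen below. Fix an interior point $\omega\in\Omega$, and split
$$j_\omega Y=Y^\circ+h,$$
where $Y^\circ$ contains the terms of degree below $\ell$. Then $h$ has
$$M=\binom{k+d+1}{d+1}-\binom{\ell+d}{d+1}$$
coefficients. We also regard $Y^\circ$ as a function near $\omega$.

Let $f^\circ$ be the Taylor polynomial of $f$ of degree $\ell-1$. It is also that of $-H_y(\cdot,Y^\circ)$. Since $(Y-Y^\circ)^2$ and $(f-f^\circ)(Y-Y^\circ)$ vanish to order $2\ell$ at $\omega$, Taylor expansion in $y$ gives the exact identity
$$j_\omega H(\cdot,Y^\circ)=j_\omega\mathcal E+f^\circ h\quad\text{in }J.$$
If $f(\omega)\ne0$, then $f^\circ$ is invertible in $J$, with
$$(f^\circ)^{-1}=\sum_{i=0}^k(-1)^if(\omega)^{-i-1}\big(f^\circ-f(\omega)\big)^i. \tag{9}$$
Therefore
$$h=(f^\circ)^{-1}j_\omega H(\cdot,Y^\circ)-(f^\circ)^{-1}j_\omega\mathcal E. \tag{10}$$

**Counting parameters.** The first term on the right of (10) depends on the candidate only through a vector $\lambda$ consisting of:

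- the Taylor coefficients of each $a_i$ up to order $k+1$, and of each $b_i$ up to order $k$;
- the Taylor coefficients of $\bar\psi$ at $(Z(\omega),\pi(\omega))$ up to order $k$;
- the three numbers $\log\dot Z(\omega)$, $1/\dot Z(\omega)$ and $1/f(\omega)$.

Treat these as independent variables. Their number is
$$D=(r+1)\Big[k+2+\binom{k+d}{d}\Big]+\binom{k+2}{2}+3 .$$
By the chain rule and (9), the part of that first term of degree at least $\ell$ equals $R_{\omega,Y^\circ}(\lambda)$, for a polynomial map $R_{\omega,Y^\circ}:\mathbb R^D\to\mathbb R^M$. Its degree is bounded in terms of $k$. Its coefficients depend only on $\omega$, on $Y^\circ$ (continuously), and on the fixed objects $X,\mathsf C,g$. In particular they do not depend on $h$ or on the candidate.

Since $d\ge2$, we have $D=O(\ell^d)$, whereas $M$ is of order $\ell^{d+1}$. Fix $\ell$ so that $D<M$.

**The generic event.** Let $\gamma=\gamma^\circ+P$, with $P$ in a bounded open set of polynomials of degree at most $k$ for which $\gamma>0$. Set
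$$\mathrm d_\omega(P)=\operatorname{dist}\big(h,R_{\omega,Y^\circ}(\mathbb R^D)\big).$$
This is upper semicontinuous in $P$, hence measurable. Divide $\Omega$ into $n^{d+1}$ congruent boxes, and let $\Omega_n$ be the set of their centers. Each center has $t\ge\tilde\tau/(2n)$.

For $\omega\in\Omega_n$, change variables from $P$ to $(Y^\circ,h)$ by Lemma 2. These variables range over a bounded set that can be chosen independently of $\omega$. Applying Lemma 5 for each fixed $Y^\circ$ gives
$$\operatorname{Leb}\{P:\mathrm d_\omega(P)<s\}\le Cn^{\dim J}s^\vartheta .$$
Take $s=n^{-B}$ with $B\vartheta=\dim J+d+3$. The sum of these bounds over $\omega\in\Omega_n$ is $O(n^{-2})$. By the Borel–Cantelli lemma, for almost every $P$ there is $n_0$ with
$$\mathrm d_\omega(P)\ge n^{-B}\qquad\text{for all }n\ge n_0,\ \omega\in\Omega_n. \tag{11}$$
Countably many bounded sets exhaust the admissible $P$, so (11) is generic. It does not involve $\mathcal W$.

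**Conclusion.** Assume (11). Let $\delta=\|f\|_\infty>0$, and fix $\eta$. The family $f$ is bounded, so $\delta\le C$, and $\|f\|_{C^k}\le C\delta^{1-\eta}$ by (8). Hence there are an integer $n$ with $n_0\le n\le C\delta^{-\eta}$ and a point $\omega\in\Omega_n$ with $|f(\omega)|\ge\delta/2$. At this point (9) gives $\|(f^\circ)^{-1}\|\le C\delta^{-1-k\eta}$. By (10) and (11),
$$c\,\delta^{B\eta}\le\mathrm d_\omega(P)\le C\delta^{-1-k\eta}\|\mathcal E\|_{C^k}\le C\delta^{-1-k\eta}\varepsilon^{1-\eta}.$$
Thus $\delta^{1+(k+B)\eta}\le C\varepsilon^{1-\eta}$. Since $k$ and $B$ do not depend on $\eta$, the family $f$ is negligible. ∎

### C.3 The Cross-Ratio under Condition (E)

**Lemma 7.** Under (E), the family $\chi$ is negligible.

*Proof.* Choose $j\le r$ with $\dot u_j(0)\ne0$, and fix $z$. The coordinates $z_j,z_{r+1},\dots,z_{2r}$ span $r+1$ directions, and $\dim L\le r$. So there is a unit vector $e$ in their span with $\partial_e\bar X_z\perp L$. By Lemma 4(a), $\partial_e\bar X_z$ is negligible on $I$, uniformly in $z$.

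Let $e'$ be the $z_j$-coordinate of $e$, and let $e''$ be the remaining part. By (6), $\dot{\bar X}(0,z)=\dot X(0,z)$ for all $z$. Hence $\partial_e\dot{\bar X}(0,z)=e'\dot u_j(0)$. So $e'$ and $\partial_eX_z=e'u_j$ are negligible, and $|e''|\ge1/2$ for small $\varepsilon$.

It follows that $\partial_e\log\rho=\partial_e\dot{\bar X}/\dot{\bar X}-\partial_e\dot X/\dot X$ is negligible on $I$. By (7), so is $\chi\,\partial_e\pi$. Since $\partial_e\pi=e'\partial_{z_j}\pi+\Pi_y\,\partial_{e''}Y$, the product $\chi\,\partial_{e''}Y$ is negligible too. By (E) and compactness, $\partial_{e''}Y$ satisfies the hypothesis of Lemma 3, uniformly in $z$ and $e''$. That lemma gives the claim. ∎

### C.4 Proof of Proposition 1

By Lemma 6 or Lemma 7, $\chi$ is negligible. Write $\partial_j=\partial_{z_j}$, so that $\partial_jX=u_j$ for $j\le r$.

**Derivatives in the loadings.** Put $\beta_j=\partial_j\bar X-\rho u_j$. Differentiating $\dot{\bar X}=\rho\dot X$ gives
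$$\dot\beta_j=\dot X\,\partial_j\rho-\dot\rho\,u_j. \tag{12}$$
Substitute (7) for both derivatives of $\rho$. The terms in $\psi_x$ cancel, leaving
$$\dot\beta_j=\rho\,\bar\psi_x\dot X\,\beta_j+\rho\,\chi\,(\dot X\partial_j\pi-u_j\dot\pi).$$
Also $\beta_j(0,z)=0$. By Grönwall's inequality, $\beta_j$ is negligible. With $\rho_z=\rho(\cdot,z)$, Lemma 4(a) now gives
$$\operatorname{dist}(\rho_zu_j,L)\le C_\eta\varepsilon^{1-\eta}\qquad\text{for all }z\text{ and }j\le r. \tag{13}$$

**Dependence of $\rho$ on the type.** Fix $z_0$. Since $\rho\ge c$ and the $u_j$ are linearly independent, the Gram matrix of the $r$ functions $\rho_{z_0}u_j$ is bounded below. By (13) the same is true of their projections onto $L$, which therefore form a basis of $L$. Apply (13) at $z$ and expand in this basis. We obtain a bounded $r\times r$ matrix $A$, depending on $z$, such that
$$m\,u-Au\ \text{ is negligible on }I,\qquad m=\rho_z/\rho_{z_0}.$$
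The function $\tilde u(t)=u(t)/t$ is smooth and nowhere zero on $I$, by Assumption 5(d). By Lemma 3 with $U(t)=t$, the family $m\tilde u-A\tilde u$ is negligible. Hence so is
$$\Lambda(A):=\big(\tilde u_i(A\tilde u)_j-\tilde u_j(A\tilde u)_i\big)_{i,j\le r}.$$

The kernel of the fixed linear map $\Lambda$ consists of the scalar matrices. Indeed, $\Lambda(A)=0$ means that $A\tilde u(t)=a(t)\tilde u(t)$ for a continuous function $a$. This function takes values in the finite spectrum of $A$, so it is constant. The vectors $\tilde u(t)$ span $\mathbb R^r$, so $A$ is scalar.

As $\Lambda$ has a finite-dimensional domain, there is a scalar $a$ with $\|A-a\,\mathrm{Id}\|\le C\|\Lambda(A)\|_\infty$. Thus $(m-a)\tilde u$ is negligible, and so is $m-a$. Since $m(0)=1$, the family $m-1$ is negligible, uniformly in $z$. Therefore $\rho(t,z)-\rho(t,z_0)$ is negligible on $\Omega$, and so is each $\partial_j\rho$.

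**Dependence of $\rho$ on time.** By (12), $\dot\rho\,u_j$ is negligible for each $j\le r$. Hence $t\dot\rho$ is negligible, and by Lemma 3 so is $\dot\rho$. Since $\rho(0,z)=1$, the families $\rho-1$ and $\bar X-X=\int_0^t(\rho-1)\dot X$ are negligible. This proves the proposition, the case of zero distance following on letting $\varepsilon\downarrow0$. ∎

### C.5 Proof of Theorem 3

Let $\bar\psi$ be a rival's correction in one period. By Lemma 1, its curves are $X_z^{\bar\psi}$. They lie in an affine space of dimension at most $r$. Proposition 1 with $\mathcal W=\{\bar\psi\}$ gives $X_z^{\bar\psi}=X_z$ for all $z\in\mathcal Z$. This covers the donors in both periods and the target in period 0. Equation (2), applied to $r+1$ donors with affinely independent loadings, identifies $\theta$. ∎

## Appendix D: Finite Sample Guarantees

Let $\delta$ be $K^{-1/2}$ plus the largest of $\|\hat\pi-\pi\|_\infty$ and $\|\hat Q-Q\|_\infty$ over control cells. The Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability that any one of these exceeds $x$ by $2e^{-2Kx^2}$. By a union bound, $\delta=O_p(\sqrt{\log(2N_0)/K})$.

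### D.1 Helper Lemmas for Theorems 2 and 4

**Lemma 8 (Corrected Curves).** Uniformly over control cells and over $\bar\psi$ in a bounded class, $\|\hat X^{\bar\psi}-X^{\bar\psi}\|_\infty\le C\delta$.

*Proof.* Let $\Psi=e^{\bar\psi}$ and omit superscripts. Then
$$\hat X(t)-X(t)=\int_{(0,t]}\big[\Psi(\hat X_-,\hat\pi_-)-\Psi(X,\pi)\big]\,d\hat Q+\int_{(0,t]}\Psi(X,\pi)\,d(\hat Q-Q).$$
The function $\Psi(X,\pi)$ has uniformly bounded supremum and variation. So the last term is at most $C\delta$, by integration by parts. Thus $e=|\hat X-X|$ satisfies $e(t)\le C\delta+C\int_{(0,t]}e(s-)\,d\hat Q(s)$. Induction over the jumps of $\hat Q$, whose total mass is at most one, gives $e\le C\delta\exp(C)$. ∎

The next lemma is a standard sampling inequality; see Wendland (2005).

**Lemma 9 (From Donors to All Types).** Fix $m\ge1$. Suppose every subcube of $\mathcal Z$ of side $h\le(4dm^2)^{-1}$ contains a donor type $z_n$. If the derivatives of $F$ of order $m$ are bounded by a fixed constant, then $\|F\|_\infty\le2\max_n|F(z_n)|+Ch^m$.

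*Proof.* Take any subcube $V$ of side $4dm^2h$. On $V$, the function $F$ is within $Ch^m$ of a polynomial $P$ of degree below $m$. Markov's inequality for polynomials gives $\|\partial_jP\|_V\le\|P\|_V/(2dh)$. Every point of $V$ is within $h$, in each coordinate, of a donor type in $V$. Hence $\|P\|_V\le\max_{z_n\in V}|P(z_n)|+\frac12\|P\|_V$, and the claim follows. ∎

**Lemma 10 (Stability of PCR).** Suppose the loadings are bounded, and the empirical covariance matrix of the donor loadings is at least $c\,\mathrm{Id}$. If $\|\hat X_{p,n}-X_{p,n}\|_\infty\le\xi$ in every control cell and $\xi$ is small enough, then $\|\hat\theta-\theta\|_\infty\le C\xi$.

*Proof.* Put $\hat y=\hat X_{0,\star}-\hat X^{\rm av}$. Let $\mathsf M$ and $y$ be the versions of $\hat{\mathsf M}$ and $\hat y$ built from the true curves. The operator $\mathsf M$ has rank $r$, and its $r$-th singular value is at least $c\sqrt{N_0}$. So $y=\mathsf Ma$ for some $a$ with $|a|\le C/\sqrt{N_0}$. Moreover,
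$$\|\hat{\mathsf M}_r-\mathsf M\|\le2\|\hat{\mathsf M}-\mathsf M\|\le C\xi\sqrt{N_0}.$$
By Weyl's inequality, $\hat a=\hat{\mathsf M}_r^+\hat y$ has $|\hat a|\le C/\sqrt{N_0}$. Since $\hat{\mathsf M}\mathbf 1=0$, we have $\hat a\perp\mathbf 1$. Therefore $\sum_n\hat w_n=1$ and $\|\hat w\|_1\le C$.

By the least squares property, $\|\hat{\mathsf M}_r\hat a-\hat y\|\le\|\hat{\mathsf M}_ra-\hat y\|\le C\xi$. Hence $\|\mathsf M\hat a-y\|\le C\xi$. Now $\mathsf M\hat a-y=\langle u_0,\sum_n\hat w_nv_n-v_\star\rangle$, so $|\sum_n\hat w_nv_n-v_\star|\le C\xi$. It follows that
$$\Big\|\sum_n\hat w_n\hat X_{1,n}-X_{1,\star}\Big\|_\infty\le\|\hat w\|_1\xi+\Big\|\Big\langle u_1,\sum_n\hat w_nv_n-v_\star\Big\rangle\Big\|_\infty\le C\xi .$$
Clipping does not increase the error, and $g^{-1}$ is Lipschitz on $[0,g(\underline\pi)]$. ∎

### D.2 Proofs of Theorems 2 and 4

In step (2), the true corrections and the true affine space give an objective of at most $C\delta$, by Lemma 8. Applying that lemma again, the selected $\hat\psi_n$ and $\hat{\mathcal A}$ satisfy
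$$\max_n\operatorname{dist}\big(X_n^{\hat\psi_n},\hat{\mathcal A}\big)\le C\delta. \tag{14}$$

**Theorem 2.** By (5), (14) and Lemma 8, the curve errors are at most $\xi=C\delta=O_p(K^{-1/2})$. General position gives the covariance condition of Lemma 10, which finishes the proof. ∎

**Theorem 4.** Let $h=N_0^{-1/(2d)}$, and divide $\mathcal Z$ into $\lceil2/h\rceil^d$ equal cubes. All of them contain a donor, except on an event of probability at most $C\sqrt{N_0}\,e^{-c\sqrt{N_0}}$. Outside that event, every subcube of side $h$ contains a donor.

Apply Lemma 9 to $F(z)=\langle X_z^{\hat\psi}-x_0,\phi\rangle$, where $x_0\in\hat{\mathcal A}$ and $\phi$ is any unit vector orthogonal to the directions of $\hat{\mathcal A}$. With (14), this gives
$$\sup_z\operatorname{dist}(X_z^{\hat\psi},\hat{\mathcal A})\le C(\delta+h^m).$$
By Proposition 1 and Lemma 8, all curve errors, including the target's, are at most $\xi=C(\delta+h^m)^{1-2\eta}$ with probability tending to one. The covariance condition of Lemma 10 also holds with probability tending to one, by the law of large numbers. Choosing $m$ with $m(1-2\eta)\ge2d\nu$ gives the stated rate. ∎

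## Appendix E: Proof of Proposition 2

In (a) and (b) the rival changes only the post-period, and we drop the period subscript.

**Part (a).** Take $I=[0,1]$, $g=-\log$, $X=(1+z)t$ and the independence copula. Let $\gamma$ be any smooth hazard with $2\|\partial_z\gamma\|_\infty<\min\gamma$. Extend the model smoothly to a slightly larger interval of $z$.

Along a level curve $X=x>0$, the derivative of $Y$ in $z$ is $-t\gamma/(1+z)+\int_0^t\partial_z\gamma<0$. So $\Phi_0=(S,\pi)$ embeds the region $t>0$ in the open triangle $\{0<\pi<s<1\}$, and tends to the corner $(1,1)$ as $t\to0$.

Let $\zeta\ne0$ be smooth with support in $[1/3,2/3]$. Put $\bar X=X+\epsilon\zeta(t)$ and $\bar S=e^{-\bar X}$. This is again a one-factor model. For small $\epsilon$ its hazards are positive, and $\Phi_\epsilon=(\bar S,\pi)$ is still an embedding of the region $t>0$.

The function $q/(-\dot{\bar S})-\pi/\bar S$ vanishes for $t\notin[1/3,2/3]$ and is $O(\epsilon)$ in $C^1$. Multiply it by a cutoff in $z$ equal to one on $[0,1]$, transport it by $\Phi_\epsilon$, and extend by zero. This gives a smooth function $e(s,\pi)$ with compact support in the open triangle. For small $\epsilon$, the function $\bar c=\pi/s+e$ is positive there and satisfies $\partial_\pi\bar c>0$.

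Define $\bar{\mathsf C}$ by solving
$$\partial_s\bar{\mathsf C}(s,w)=\bar c\big(s,\bar{\mathsf C}(s,w)\big),\qquad\bar{\mathsf C}(1,w)=w .$$
The solutions for $w=0$ and $w=1$ are $0$ and $s$, and all others lie between them. The variational equation gives $\partial_w\bar{\mathsf C}>0$ and $\partial_s\partial_w\bar{\mathsf C}=\partial_\pi\bar c\;\partial_w\bar{\mathsf C}>0$. Thus $\bar{\mathsf C}$ is a regular copula. By construction $q=-\bar c(\bar S,\pi)\dot{\bar S}$, which is (1) for this copula. Lemma 1 now provides a rival with curves $\bar S$, and its counterfactual differs from $\theta$.

**Part (b).** Choose a smooth $a\ge0$ on $[0,1]$ with $a(0)=0$, $-1\le a'<1$, and $a(s)=1-s$ for $s\ge2/3$. Put
$$\bar{\mathsf C}(s,w)=sw-a(s)a(w).$$
It has uniform margins and density $1-a'(s)a'(w)\ge0$. Its first partial derivatives are positive because $a(w)<w$ for $w>0$. So it is a regular copula, and it equals $s+w-1$ on $[2/3,1]^2$.

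The curves $\bar S=1-Q\ge S$ and $\bar G=\pi+Q\ge G$ lie in that square and satisfy (4). Moreover,
$$g(\bar S)=\int_0^tG\,dX=\int_0^tG\,d\mu+\Big\langle\int_0^tG\,du,\ v\Big\rangle .$$
This is an $r$-factor model with the same loadings, hence a rival. Its survival curves are strictly larger than the true ones for $t>0$.

**Part (c).** Take two target types that differ by $K^{-1/2}$ in the first coordinate, and give all other data the same law under both. A pre-period observation from the target has densities $q$ and $-\dot\pi-q$ on $I$, and mass $\pi(\tilde\tau)$ for remaining at risk at the horizon. These are positive and smooth in $(t,z)$. So the chi-square divergence is $O(1/K)$ per patient, and is bounded for $K$ patients. The two counterfactuals differ by at least $cK^{-1/2}$ in sup-norm, because the first component of $u_1$ is not identically zero. Le Cam's two-point lemma gives the claim. ∎
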